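# When Mixing Finds the Best: A Corrected Convergence Theorem for Improper Policy Gradient, with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study softmax policy gradient over mixtures of given scheduling policies. Zaki, Mohan, Gopalan and Mannor state that it reaches the value of the best mixture at rate $O(1/t)$. That theorem is false as stated, so it cannot be proved at full strength. It fails on a five-state MDP and on a two-queue network. We give a short proof of a corrected theorem with the same learning rate. Under a first-order domination condition, the stated bound holds at the training distribution whenever the best mixture lies in the softmax class. Optima on the boundary of the class also get an $O(1/t)$ rate, with a different constant. The proof uses one elementary inequality twice and needs no second derivative of the value function.

## 1 Introduction

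A network designer often has several reasonable schedulers and no reliable traffic model. Zaki et al. [1] propose drawing one scheduler at random in each slot and tuning the sampling probabilities by gradient ascent. Their Theorem 1 bounds the gap to the best mixture by a constant over $t$. The analysis appears in [2, 3] and follows the tabular argument of Mei et al. [4]. It combines a smoothness estimate, a non-uniform Łojasiewicz inequality and an induction.

That Łojasiewicz inequality does not hold for mixtures, and neither does the theorem (Sec. 4). We therefore prove a conditional version, together with an unconditional version that has an additive error (Sec. 3). The proof is simpler in three places:

- A termwise use of $e^x\ge 1+x$ replaces the smoothness analysis.
- The chain rule replaces the policy gradient formula.
- For a best mixture in the softmax class, one telescoping sum replaces the induction. It also makes the bound linear, rather than quadratic, in the domination constant.

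**Related Work.** Bad local optima for state-independent randomization are known. The closest example to ours is that of Bhandari and Russo [5, Example 1], and the underlying optimization problem is NP-hard [6, 7]. To refute [1], a trap must also catch the prescribed initialization and keep the constant $c$ of the theorem positive. Our examples do both.

Several of our ingredients are borrowed.

- Bounding trajectory probabilities through $e^x\ge1+x$ is the expectation-maximization device used by Le Roux [8].
- Smoothness of order $(1-\gamma)^{-2}$ was obtained from trajectory likelihoods by Yuan, Gower and Lazaric [9].
- Lemma 2 is the performance difference and change-of-measure argument of Kakade and Langford [10]. See also [5, 11] for gradient domination with an error term.
- The recursion for boundary optima is standard [4].
- The variables $e^{-\theta(m)}$ in our potential also appear in a continuous-time analysis in [12].

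Liu, Li and Wei [13] avoid smoothness in the tabular case. They rely on improvement in every state, which can fail for mixtures [3].

## 2 System Setting

Consider an MDP with a finite state space $\mathcal S$, finitely many actions and discount factor $\gamma\in(0,1)$. A queueing network with finite buffers is one example. The learning rate in [1] does not scale with the rewards, and we normalize these to $[0,1]$. Distributions on $\mathcal S$ are row vectors, and $\|\cdot\|$ is the Euclidean norm.

**Improper Learning.** We are given stationary controllers $K_1,\dots,K_M$, where $M\ge2$. Controller $K_m$ induces a transition matrix $P_m$ and a reward vector $r_m$. A *mixture* is a distribution $p$ on $[M]$, from which a controller is drawn afresh in every slot. Write
$$P_p=\sum_m p(m)P_m,\qquad r_p=\sum_m p(m)r_m,\qquad R_p=(I-\gamma P_p)^{-1}=\sum_{n\ge0}\gamma^nP_p^n .$$
The value vector is $V^p=R_pr_p$, and $V^p(\mu)=\mu V^p$. The discounted state visitation measure is $d^p_\mu=(1-\gamma)\mu R_p$.

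**The Softmax Policy Class.** The class $\mathcal I_{soft}$ consists of the mixtures $\pi_\theta(m)=e^{\theta(m)}/\sum_j e^{\theta(j)}$, that is, those with full support. Let $\pi^*$ be a mixture maximizing $V^p(\rho)$ for a given state distribution $\rho$. In [1], $\pi^*$ is defined as a member of $\mathcal I_{soft}$, although boundary optima are also discussed. We treat both cases.

## 3 Scheduling via Policy Gradients

**The Algorithm.** Fix a state distribution $\mu$ and put $F(\theta)=V^{\pi_\theta}(\mu)$. SoftMax PG iterates
$$\theta_{t+1}=\theta_t+\eta g_t,\qquad g_t=\nabla F(\theta_t),$$
starting from equal weights. A common shift of the weights changes nothing, so we take $\theta_1=0$. For the same reason, the coordinates of each $g_t$, and hence of each $\theta_t$, sum to zero. Set
$$\pi_t=\pi_{\theta_t},\qquad c=\inf_{t\ge1}\ \min_{m:\,\pi^*(m)>0}\pi_t(m),\qquad D=\big\|d^{\pi^*}_\mu/\mu\big\|_\infty\ge1 .$$
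We assume $c>0$ and $\mu>0$, since otherwise the bound below says nothing.

**The Stated Bound.** Theorem 1 of [1] asserts that, with learning rate $\eta_0=(1-\gamma)^2/(7\gamma^2+4\gamma+5)$,
$$V^{\pi^*}(\rho)-V^{\pi_t}(\rho)\le\frac Ct\quad\text{for all }t\ge1,\qquad C=\frac{M D^2\,\|1/\mu\|_\infty}{c^2(1-\gamma)\,\eta_0}. \tag{1}$$
The text of [1] prints $\arg\min$ for $\pi^*$ and reverses the difference. We use the reward-maximizing convention of [3]. Sec. 4.1 refutes both versions.

### 3.1 Convergence of SoftMax PG

Define the gap to $\pi^*$ and the slope toward $\pi^*$ by
$$\delta_t=V^{\pi^*}(\mu)-V^{\pi_t}(\mu),\qquad G_t=\frac{d}{dh}V^{\pi_t+h(\pi^*-\pi_t)}(\mu)\Big|_{h=0}.$$
What (1) lacks is a hypothesis under which the slope controls the gap.

**Theorem 1 (Rate of Convergence).** *Let $0<\eta\le2(1-\gamma)^2$, a range that contains $\eta_0$. Let $t\ge1$, $\kappa\ge1$ and $\varepsilon\ge0$, and suppose that*
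$$\delta_k\le\kappa G_k+\varepsilon\qquad\text{for all }k\le t. \tag{2}$$

*(a) If $\pi^*\in\mathcal I_{soft}$, then $\displaystyle\delta_t\le\varepsilon+\frac{\kappa}{c^2\eta t}$.*

*(b) For any $\pi^*$, $\displaystyle\delta_t\le\varepsilon+\frac{2\kappa^2}{c^2\eta t}$.*

We use Hoeffding's lemma in the following form. For a distribution $p$ on $[M]$ and $u\in\mathbb R^M$,
$$\log\sum_m p(m)e^{u(m)}\le\langle p,u\rangle+\tfrac14\|u\|^2. \tag{3}$$
This is Taylor's theorem for $s\mapsto\log\sum_m p(m)e^{su(m)}$. The second derivative of that function is a variance of $u$, so it is at most $(\max u-\min u)^2/4\le\|u\|^2/2$.

**Lemma 1 (Ascent).** *If $0<\eta\le2(1-\gamma)^2$, then $F(\theta_{k+1})\ge F(\theta_k)+\frac\eta2\|g_k\|^2$ for every $k$, and $\sum_k\|\eta g_k\|^2\le4$.*

*Proof.* Condition the $n$-th reward on the sequence $\omega\in[M]^n$ of controllers drawn so far:
$$F(\theta)=\sum_{n\ge1}\gamma^{n-1}\sum_{\omega\in[M]^n}\pi_\theta(\omega)\,r_\omega,\qquad \pi_\theta(\omega)=\prod_{i=1}^n\pi_\theta(\omega_i).$$
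Here $r_\omega=\mu P_{\omega_1}\cdots P_{\omega_{n-1}}r_{\omega_n}\in[0,1]$ does not depend on $\theta$. The series can be differentiated termwise because $\|\nabla\pi_\theta(\omega)\|\le\sqrt2\,n\,\pi_\theta(\omega)$. By $e^x\ge1+x$ and (3),
$$\frac{\pi_{\theta+u}(\omega)}{\pi_\theta(\omega)}\ \ge\ 1+\sum_{i=1}^n\Big(u(\omega_i)-\log\sum_m\pi_\theta(m)e^{u(m)}\Big)\ \ge\ 1+\langle\nabla\log\pi_\theta(\omega),u\rangle-\frac n4\|u\|^2 .$$
Multiply by $\gamma^{n-1}\pi_\theta(\omega)r_\omega$ and sum. Since $\sum_n n\gamma^{n-1}=(1-\gamma)^{-2}$,
$$F(\theta+u)\ge F(\theta)+\langle\nabla F(\theta),u\rangle-\frac{\|u\|^2}{4(1-\gamma)^2}.$$
Taking $\theta=\theta_k$ and $u=\eta g_k$ gives the first claim. Summing it and using $0\le F\le1/(1-\gamma)$ gives $\sum_k\|\eta g_k\|^2\le2\eta/(1-\gamma)\le4$. ∎

*Proof of Theorem 1.* Put $x_k=\delta_k-\varepsilon$. This sequence is nonincreasing by Lemma 1, and we may assume $x_t>0$.

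At $h=0$, the weights $\log(\pi_k+h(\pi^*-\pi_k))$ have velocity $\pi^*/\pi_k-\mathbf 1$. The chain rule and $\langle\mathbf 1,g_k\rangle=0$ therefore give $G_k=\langle\pi^*/\pi_k,\,g_k\rangle$. The entries of $\pi^*/\pi_k$ sum to at most $1/c$. Normalize them to a distribution $w_k$, so that $w_k(m)\propto\pi^*(m)e^{-\theta_k(m)}$. Then (2) yields
$$\langle w_k,g_k\rangle\ge c\,x_k/\kappa\qquad(k\le t). \tag{4}$$

(a) Let $\psi_k=\log\sum_m\pi^*(m)e^{-\theta_k(m)}$, so $\psi_1=0$. By (3) and (4), for $k\le t$,
$$\psi_{k+1}-\psi_k=\log\sum_m w_k(m)e^{-\eta g_k(m)}\le-\frac{c\eta x_t}{\kappa}+\frac14\|\eta g_k\|^2 .$$
Summing and using Lemma 1 gives $\psi_{t+1}\le1-c\eta t\,x_t/\kappa$.

The coordinates of $\theta_{t+1}$ sum to zero, so $\theta_{t+1}(j)\le0$ for some $j$. Since $\pi^*$ has full support, $c\le\pi_{t+1}(j)\le e^{-\theta_{t+1}(m)}$ for every $m$. Hence $\psi_{t+1}\ge\log c$, and
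$$c\eta t\,x_t/\kappa\le1+\log(1/c)\le1/c .$$

(b) By (4), $\|g_k\|\ge cx_k/\kappa$. Put $\alpha=\eta c^2/(2\kappa^2)$. For $k<t$, Lemma 1 gives $x_{k+1}\le x_k-\alpha x_k^2$, and so $1/x_{k+1}\ge1/x_k+\alpha$. Also $\|\eta g_1\|\le2$ gives $x_1\le2\kappa/(c\eta)\le1/\alpha$. Therefore $1/x_t\ge\alpha t$. ∎

### 3.2 Recovering the Stated Bound

Let $a_k=r_{\pi^*}+\gamma P_{\pi^*}V^{\pi_k}-V^{\pi_k}$ be the vector of advantages of $\pi^*$ over $\pi_k$. Write $a_k=a_k^+-a_k^-$ for its positive and negative parts.

**Lemma 2 (Domination).** *We have $V^{\pi^*}-V^{\pi_k}=R_{\pi^*}a_k$. Moreover, (2) always holds with*
$$\kappa=\frac D{1-\gamma},\qquad \varepsilon=\varepsilon_t:=\frac{D}{(1-\gamma)^2}\max_{k\le t}\|a_k^-\|_\infty .$$

*Proof.* For $p=\pi_k+h(\pi^*-\pi_k)$, the Bellman equations give $(I-\gamma P_p)(V^p-V^{\pi_k})=ha_k$. Taking $h=1$ proves the identity. Dividing by $h$ and letting $h\to0$ gives $G_k=\mu R_{\pi_k}a_k$. Entrywise, $\mu R_{\pi^*}\le\kappa\mu\le\kappa\mu R_{\pi_k}$. Thus
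$$\delta_k\le\mu R_{\pi^*}a_k^+\le\kappa\,\mu R_{\pi_k}a_k^+=\kappa G_k+\kappa\,\mu R_{\pi_k}a_k^-\le\kappa G_k+\varepsilon_t .\qquad∎$$

The change of measure is valid only for the nonnegative vector $a_k^+$. A mixture uses the same weights in all states, so positive and negative advantages can cancel in its gradient. This is why the tabular argument does not carry over.

**Corollary 1.** *Let $\eta=\eta_0$.*

1. *If $\rho=\mu$ and $\pi^*\in\mathcal I_{soft}$, then (1) holds with $\varepsilon_t$ added to its right side. It holds unchanged if $\delta_k\le\kappa G_k$ for all $k$, for some $1\le\kappa\le MD^2\|1/\mu\|_\infty/(1-\gamma)$.*
2. *If $\rho=\mu$ and $p\mapsto V^p(\mu)$ is concave, then (1) holds, wherever $\pi^*$ lies.*
3. *Let $\rho$ be arbitrary and suppose $a_k\ge0$ for all $k$. Then (1) holds if $\pi^*\in\mathcal I_{soft}$. Otherwise it holds with $M$ replaced by $2/(1-\gamma)$.*

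*Proof.* Part 1 follows from Theorem 1(a) and Lemma 2.

For part 2, concavity gives $\delta_k\le G_k$. Apply Theorem 1(b) with $\kappa=1$, and use $M\ge2$.

For part 3, Lemma 2 gives $\varepsilon_t=0$ and $V^{\pi^*}\ge V^{\pi_t}$ entrywise. The gap at $\rho$ is therefore at most $\|1/\mu\|_\infty\delta_t$. Apply Theorem 1 with $\kappa=D/(1-\gamma)$. ∎

We claim no novelty for the sign condition in part 3. We recall an assumption of this kind in the longer analyses [2, 3], but have not confirmed it. It is absent from the theorem statements in [1] and [3].

**A Network Where the Bound Holds.** Take queues with unit buffers and Bernoulli($\lambda_i$) arrivals, so that
$$Q_i(n+1)=\min\{1,\ (Q_i(n)-D_i(n))^++A_i(n+1)\},$$
where $D_i(n)$ indicates service and $A_i(n)$ an arrival. The reward is the negative backlog, rescaled to $[0,1]$. Suppose the controllers ignore the queue lengths, as "always serve queue $i$" does. Then the service probability $s_i$ of queue $i$ is affine in the mixture, and
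$$\mathbb EQ_i(n+1)=\lambda_i+(1-\lambda_i)(1-s_i)\,\mathbb EQ_i(n).$$
The discounted backlog of queue $i$ is therefore
$$\frac{\mathbb EQ_i(0)+\gamma\lambda_i/(1-\gamma)}{1-\gamma(1-\lambda_i)(1-s_i)} .$$
This is convex in $s_i$, so part 2 applies when $\rho=\mu$.

## 4 Counterexamples

This section shows why (1) has to be corrected. The proofs above do not depend on it. In Secs. 4.1 and 4.2 we have $M=2$, and $p$ denotes the probability of $K_1$. Those examples work for every discount factor, learning rate and positive scaling of the rewards.

### 4.1 A Suboptimal Local Maximum

**Proposition 1.** *The bound (1) fails on a five-state MDP with $\rho=\mu$ uniform, $c=1/2$, and a unique best mixture that lies in $\mathcal I_{soft}$.*

*Proof.* The states are $0,\dots,4$, and $K_m$ always plays action $m$. State $0$ is absorbing and pays nothing. In state $s\ge1$, action 1 pays $b_s$ and moves to $s-1$, while action 2 pays nothing and moves to $0$. Then
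$$V^p(\mu)=\frac15\sum_{j=1}^4\gamma^{j-1}(b_1+\dots+b_{5-j})\,p^j .$$
The four partial sums can be chosen freely, so we can make this polynomial equal to
$$f(p)=\int_0^p(x-0.5)(x-0.6)(0.9-x)\,dx .$$
The only local maxima of $f$ on $[0,1]$ are $0.5$ and $0.9$, and $f(0.9)-f(0.5)=2/1875>0$. A positive affine change of all rewards puts them in $[0,1]$ without moving these maxima. Thus $\pi^*=(0.9,0.1)$.

The algorithm starts at $p=0.5$, where the gradient vanishes, so it never moves. Hence $c=1/2$ and $C<\infty$. The left side of (1) is a positive constant, while the right side tends to zero. ∎

Replacing $f$ by $-f$ refutes the version printed with $\arg\min$. The example also refutes the non-uniform Łojasiewicz inequality and Theorem 4.2 of [3], as stated in the main text of that paper.

The failure survives small changes in the starting point. Lemma 1, applied to all step sizes up to $\eta_0$, shows that the value along each update segment is at least its value at the start of the segment. Iterates that begin near $0.5$ therefore stay near it.

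### 4.2 A Two-Queue Network

**Proposition 2.** *The bound (1) fails for two unit-buffer queues with backlog cost and $\rho=\mu$.*

*Proof.* Let $K_1$ serve queue 1 in state $(1,1)$ and queue 2 in every other state. Let $K_2$ be its mirror image, and put $q=1-p$. With no arrivals, the discounted backlogs are $J(0,1)=1/(1-\gamma q)$, $J(1,0)=1/(1-\gamma p)$ and
$$J(1,1)=2+\gamma pJ(0,1)+\gamma qJ(1,0)=4-(1-\gamma)\Big(\frac1{1-\gamma p}+\frac1{1-\gamma q}\Big).$$
The last expression is strictly concave and symmetric about $p=1/2$. So $p=1/2$ costs strictly more than $p=1$.

By continuity, this remains true for small equal positive arrival rates and a symmetric, fully supported $\mu$ concentrated near $(1,1)$. By symmetry, the gradient vanishes at $p=1/2$. The algorithm stays there, with $c=1/2$ and a constant positive gap. ∎

The requirement $\rho=\mu$ in part 2 of Corollary 1 cannot be dropped either. Let $K_i$ always serve queue $i$, with no arrivals and $\mu$ uniform. The value is concave, and symmetry keeps the algorithm at $p=1/2$. But $p=1$ is strictly better when $\rho$ is the point mass at $(1,0)$.

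### 4.3 Boundary Optima

The constant in part 3 of Corollary 1 must also change on the boundary.

**Proposition 3.** *There is an instance with $M=3$, rewards in $[0,1]$, unique best mixture $\pi^*=(1,0,0)$, and $a_k\ge0$ for all $k$, on which (1) fails.*

The proof is in the Appendix.

## 5 Conclusion

SoftMax PG need not find the best mixture of given controllers, even when every controller keeps probability $1/2$. It does converge at rate $O(1/t)$ when $c>0$ and the slope toward the best mixture controls the gap. We have not determined whether the factor $2/(1-\gamma)$ for boundary optima is sharp. As in [1], the bounds depend on $c$, and we prove no general lower bound on it.

## Appendix: Proof of Proposition 3

The idea is to make the weight of $K_2$ rise alongside that of $K_1$ for a long time.

**The Instance.** Let $\sigma(x)=1/(1+e^{-x})$ and $\zeta=e^{-70}$, and fix an integer $n>576/\zeta$. We will choose $\gamma$ close to $1$, and then $\beta>0$ small. The reward is $1-\beta\cdot\text{cost}$, and $K_m$ always plays action $m$.

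The states are a cost-free absorbing sink, two states $\mathsf A$ and $\mathsf B$, and the integers $-n,\dots,n$. Action 1 is always free and leaves the state unchanged. The other actions behave as follows.

- At $\mathsf A$, both cost $\zeta/(1-\gamma)$ and lead to the sink.
- At $\mathsf B$, both cost $5(1-\gamma)$ and stay at $\mathsf B$.
- At $i$, action 2 is free and leads to the sink with probability $\sigma(-i)$. Action 3 costs $\sigma(i)$ and leads to the sink with probability $\sigma(i)$. Otherwise the state stays at $i$.

Let $\mu$ be uniform and let $\rho$ be the point mass at $\mathsf A$. The unique best mixture is $\pi^*=(1,0,0)$. Since $P_1=I$, we have $D=1$ and $a_k=\mathbf 1-(1-\gamma)V^{\pi_k}\ge0$.

**The Dynamics.** For $p=\pi_\theta$, put $z=\log\frac{p(1)}{1-p(1)}$ and $y=\theta(2)-\theta(3)$. Then
$$\tfrac32\le\|\nabla z\|^2\le2,\qquad\|\nabla y\|^2=2,\qquad\langle\nabla z,\nabla y\rangle=-\tanh(y/2).$$
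The discounted costs are
$$J(\mathsf A)=\frac{\zeta/(1-\gamma)}{1+(1-\gamma)e^z},\qquad J(\mathsf B)=5\sigma(-z),\qquad J(i)=\frac{\sigma(i)p(3)}{1-\gamma+\gamma\,[\sigma(i)p(3)+\sigma(-i)p(2)]}.$$

On $\{z\le61\}$ we have $\|\nabla J(\mathsf A)\|\le\sqrt2\,e^{-9}$. On the same set, the denominator of $J(i)$ stays bounded away from zero as $\gamma\to1$, so $\nabla J(i)\to\nabla\sigma(i-y)$ uniformly. Put
$$\phi(y)=\sum_{|i|\le n}\sigma'(y-i),\qquad h=\eta_0\beta/|\mathcal S| .$$
Fix $\gamma\ge1-e^{-61}$ so close to $1$ that every update from $\{z\le61\}$ has the form
$$h\,[\,5\sigma'(z)\nabla z+\phi(y)\nabla y+\xi\,],\qquad\|\xi\|\le10^{-3}.$$

The cost gradients and the Hessian of $z$ are bounded on $\mathbb R^3$. So for small enough $\beta$, the rewards lie in $[0,1]$ and no step changes $z$ by more than $0.1$. For such $\beta$ we may also assume that on $\{z\le61\}$, with errors of at most $0.01$,
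$$\frac{\Delta z}h\approx5\sigma'(z)\|\nabla z\|^2-\phi(y)\tanh\frac y2,\qquad\frac{\Delta y}h\approx2\phi(y)-5\sigma'(z)\tanh\frac y2 . \tag{5}$$

The function $\sigma'$ is a unimodal probability density with maximum $1/4$. Its sum over any translate of $\mathbb Z$ is therefore within $1/4$ of $1$. Hence $0\le\phi\le5/4$ everywhere. Since $\sigma'(x)\le e^{-|x|}$, we also have $\phi\ge0.7$ on $[0,n/2]$.

**A Lower Bound on $c$.** Initially $z=-\log2$. On $[-\log3,-\log2]$ we have $\sigma'(z)\ge3/16$, so (5) gives
$$\Delta z/h\ge45/32-5/4-0.01>0 .$$
No step can jump over this interval. Thus $z\ge-\log3$ at all times, and $c\ge1/4$.

**Slow Progress.** We show by induction that after $k\le n/(6h)$ steps,
$$0.1\,kh\le y\le3kh,\qquad z\le\min\{3kh,\,61\}.$$
This holds for $k=0$. If it holds for $k$, then $0\le y\le n/2$, so (5) gives $0.1h\le\Delta y\le3h$ and $\Delta z\le3h$. If $z\le60$, the next value of $z$ is below $61$. If $z>60$, then $kh\ge20$ and $y\ge2$, so
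$$\Delta z/h\le10e^{-60}-0.7\tanh1+0.01<0 .$$
This completes the induction.

At $t=\lceil n/(6h)\rceil$ we therefore have $z\le61$. Consequently
$$V^{\pi^*}(\rho)-V^{\pi_t}(\rho)=\beta J(\mathsf A)\ge\frac{\beta\zeta}{2(1-\gamma)}>\frac{288\,\beta}{(1-\gamma)\,n}\ge\frac{48\,|\mathcal S|}{(1-\gamma)\,\eta_0t}\ge\frac Ct .\qquad∎$$
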